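# Knowledge Hypergraphs: The Dimension at Which Arity Becomes Irreducible

Claude

*Autonomous unpublished manuscript*

## Abstract

A fact about $k$ entities can be scored directly, or split into pieces of lower arity whose scores are then combined. We determine the embedding dimension at which direct multilinear models, such as HSimplE and HypE, can no longer be split. Every $k$-ary relation with an embedding of dimension at most $k$ is decided exactly by three sign tests on sums of lower-arity features. In dimension $k+1$, we give an explicit relation on $N$ entities, with a test distribution, on which any fixed number of such tests has accuracy at most $1/2+N^{-\Omega(1)}$. This holds even when the features are arbitrary real-valued functions of $k-1$ entities. It yields lower bounds, valid in every embedding dimension, for star-to-clique and for reification. It also gives a constant-versus-linear separation between unbounded-error and weakly unbounded-error number-on-forehead communication, for every fixed number of players.

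## 1 Introduction

A *knowledge hypergraph* is a collection of facts $r(e_1,\dots,e_k)$, and *link prediction* asks which unobserved tuples are also facts. Most prediction methods were built for $k=2$, so it is tempting to convert the data to fit them. *Star-to-clique* replaces a fact by its pairs of entities. *Reification* replaces it by a new entity joined to each participant.

Fatemi et al. [2020] argue that these conversions are inadequate, and they propose two direct models, HSimplE and HypE. Their evidence is an experiment with reification and a small example in which star-to-clique creates a false fact. This leaves open whether a better conversion could match the direct models. Counting suggests that it might: a direct model of constant dimension has $O(N)$ parameters, while a single function of two entities has $N^2$.

Sometimes a conversion does succeed. Suppose that three entities have positive embeddings $x,y,z\in\mathbb R^3$, and that a fact holds when $x_1y_1z_1+x_2y_2z_2-x_3y_3z_3>0$. Dividing by $x_1y_2z_3$ turns this condition into

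$$\frac{y_1}{y_2}\frac{z_1}{z_3}+\frac{x_2}{x_1}\frac{z_2}{z_3}-\frac{x_3}{x_1}\frac{y_3}{y_2}>0,$$

which is a sum of three binary scores. With one more dimension we can express

$$3x_1y_1z_1-3x_2y_2z_2+x_3y_3z_3>M^3,\qquad x,y,z\in\{1,\dots,4M\}^3 .$$

We prove that on suitable test tuples for this second relation, every ReLU network of fixed size performs essentially at chance, whatever functions of pairs it receives as input. The same transition occurs between dimensions $k$ and $k+1$ for every arity $k\ge3$.

Our contributions are: (1) the exact dimension at which multilinear models stop being reducible to lower arity, with no assumption on the form or precision of the features; (2) lower bounds on classification and ranking error for star-to-clique models, and on classification error for reification; and (3) an optimal separation between the two standard large-error models of multiparty communication.

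## 2 Related Work

Three lines of work bear on these results.

**Knowledge hypergraph completion.** Wen et al. [2016] discuss the information lost by star-to-clique. NaLP [Guan et al., 2019] computes learned features of pairs and pools them by coordinatewise minima. Theory for direct models has addressed full expressivity [Fatemi et al., 2020; Liu et al., 2020] and relational algebra [Fatemi et al., 2021]. These results do not compare a compact direct model with unrestricted features of lower arity.

**Sign-rank and discrepancy.** For binary relations, Hatami, Hosseini and Lovett [2020] construct matrices of sign-rank 3 whose discrepancy is polynomially small in their size. This is the $k=2$ counterpart of our Theorem 2. For $k\ge3$ players with $n$-bit inputs, the strongest separation we know is due to Sherstov [2019], improving on Chattopadhyay and Mande [2018]. It uses a multilinear score of dimension $n+1$ and gives unbounded-error cost $\log n+O(1)$ against weakly unbounded-error cost $\Omega(n/4^k)$. We lower the dimension to $k+1$ and the first cost to a constant, although our lower bound depends less favorably on $k$. Wang, Wang and Wu [2026] use a sum of $2^{k+2}k$ products of codewords to separate a different pair of models, randomized and nondeterministic protocols.

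**Proof techniques.** We remove one position at a time by Cauchy–Schwarz, as in Babai, Nisan and Szegedy [1992]. Spending one summand with small Fourier coefficients at each step adapts Viola's [2009] induction for polynomials, and we claim no novelty for that scheme. Oscillatory estimates for related singular averages appear in Cook et al. [2017] and Durcik and Kovač [2022]. Simulating a network by comparisons of real numbers follows Krajíček [1998] and Vardi et al. [2021]. To handle real features we borrow the ideas behind the Cramér–von Mises statistic and the Rademacher–Menshov inequality. Our analysis of reification uses a form of the copositivity criterion of Cottle, Habetler and Lemke [1970].

## 3 Definition and Notation

Fix an arity $k\ge3$. The letters $c$ and $C$ denote positive constants that may change from line to line. These and all implied constants depend only on $k$.

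Let $\mathcal E$ be a set of $N$ entities. We consider a single relation, so a *world* is a set $\tau\subseteq\mathcal E^k$ of true tuples. A score *represents* $\tau$ if it is positive on $\tau$ and negative elsewhere. For a tuple $e$, we write $e_{-i}$ for $e$ with position $i$ deleted.

A *multilinear model of dimension $d$* consists of a vector $\mathbf r\in\mathbb R^d$ and maps $\mathbf u_i:\mathcal E\to\mathbb R^d$. Its score is

$$\phi(e)=\odot\big(\mathbf r,\mathbf u_1(e_1),\dots,\mathbf u_k(e_k)\big)=\sum_{j=1}^d r_j\prod_{i=1}^k u_{ij}(e_i).$$

HSimplE, HypE, m-CP and m-DistMult all have this form. A bias term counts as one dimension.

A *feature* is any function on $\mathcal E^k$ that ignores at least one position. An *additive score* is a sum $f_1(e_{-1})+\dots+f_k(e_{-k})$ of real-valued features.

A *reduced model of depth $D$* is a binary decision tree with at most $D$ nodes on each root-to-leaf path. Each internal node tests whether some additive score is nonnegative, and each leaf outputs an additive score. Different nodes may use unrelated features. Depth $\lceil\log_2N\rceil+1$ suffices for every world, since the tree can identify $e_1$ and then look up the answer.

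## 4 Reducing the Arity: Proposed Constructions

We give one construction for each side of the threshold.

**Division by a diagonal.** When $d=k$ and the denominators are nonzero,

$$\frac{\phi(e)}{\prod_i u_{ii}(e_i)}=\sum_{j=1}^k r_j\prod_{i\ne j}\frac{u_{ij}(e_i)}{u_{ii}(e_i)}. \tag{1}$$

The $j$th term ignores position $j$, so the right side is an additive score.

**The alternating world.** Let $\mathcal E=\{1,\dots,4M\}^k$, so that $N=(4M)^k$. Write $e_{ij}$ for coordinate $j$ of entity $e_i$. The world $W_N$ consists of the tuples with

$$\sum_{j=1}^k(-1)^{j+1}\binom kj\prod_{i=1}^k e_{ij}>M^k. \tag{2}$$

It is represented in dimension $k+1$ by $\mathbf u_i(e_i)=(1,e_i)$, with $r_0=-M^k-\frac12$ and $r_j=(-1)^{j+1}\binom kj$ for $j\geq1$. This is a HypE model with identity filters and projection. Repeating every vector $k$ times gives an HSimplE model of dimension $k(k+1)$.

**Test tuples.** Let $G=(\mathbb R/2k\mathbb Z)^k$, and regard $I=[-1,1]^k$ as a subset of $G$. Define a curve $\gamma$ and a rounding map $q:I\to\mathcal E$ by

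$$\gamma(t)=\big(\log(1+jt)\big)_{j=1}^k,\qquad q(x)=\big(\lceil M\exp(x_j)\rceil\big)_{j=1}^k .$$

Put $\delta_0=C_0/M$ for a large constant $C_0$. The distributions $\mu_+$ and $\mu_-$ are sampled as follows.

1. Draw $t_1,\dots,t_{k-1}$ independently and uniformly from $[0,k^{-2}]$. Set $s=\sum_l\gamma(t_l)$.
2. Draw $x_1,\dots,x_k\in G$ uniformly subject to $\sum_i x_i=s\pm\delta_0\mathbf 1$.
3. Condition the whole experiment on $x_1,\dots,x_k\in I$. Output $(q(x_1),\dots,q(x_k))$.

For large $M$, which we assume from now on, $\mu_+$ produces only true tuples and $\mu_-$ only false ones (Lemma 1). The *advantage* of a score $\psi$ is

$$\operatorname{adv}(\psi)=|\mu_+(\psi>0)-\mu_-(\psi>0)|.$$

Its accuracy on the equal mixture of $\mu_+$ and $\mu_-$ is at most $(1+\operatorname{adv}(\psi))/2$.

**Theorem 1 (Reduction threshold).**

*(a) Every world represented by a multilinear model of dimension at most $k$ is represented by a reduced model of depth 3. Depth 1 suffices if the entity embeddings are positive.*

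*(b) On the world $W_N$, which has dimension $k+1$, every reduced model $\psi$ of depth $D$ satisfies*

$$\operatorname{adv}(\psi)\le C\,3^D N^{-c/D^{k-2}}.$$

*In particular, accuracy $2/3$ requires depth $\Omega\big((\log N)^{1/(k-1)}\big)$.*

**Theorem 2 (Discrepancy).** *For all complex-valued features $g_i(e_{-i})$ of modulus at most 1,*

$$\Big|\mathbb E_{\mu_+}\prod_{i=1}^k g_i-\mathbb E_{\mu_-}\prod_{i=1}^k g_i\Big|\le CN^{-c}.$$

*Proof sketch.* Theorem 1(a) comes from (1). The lower bounds rest on the fact that the $k$th finite difference of a polynomial of degree $k-1$ vanishes. As a result, in logarithmic coordinates, the decision boundary of (2) contains the sum of $k-1$ copies of the curve $\gamma$. Averaging along one copy lets us eliminate one position, and $k-1$ eliminations are exactly what is needed. For real features, we replace the thresholds involving the eliminated feature by values sampled along the curve. This step uses only the order of the values, so their size and precision do not matter. Full proofs of all results are in the supplementary material. ∎

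## 5 Evaluation Setup

### 5.1 Baselines

**Star-to-clique.** Score each pair of positions by any binary model, of any dimension. Combine the scores by a sum, a minimum or a maximum. The result is a reduced model of depth at most $k^2$. Products of probabilities are covered by taking logarithms.

**Piecewise-linear networks.** Consider a network with any number of features as inputs, arbitrary real weights and an affine output. Suppose it has $D-1$ gates, each a ReLU, a threshold, or a minimum or maximum of two values. Once the branches taken by earlier gates are known, the inputs of the next gate are additive scores. The network is therefore a reduced model of depth $D$. NaLP with $w$ pooling channels has depth $O(w)$, regardless of the size of its pair encoder.

**Reification.** For each position $i$ and entity $e_i$, a binary model specifies a set $X_i(e_i)$ of embeddings of the auxiliary entity that make the $i$th binary fact true. Following the logical meaning of reification, we accept a tuple when $\bigcap_iX_i(e_i)\ne\emptyset$. We allow either of two families, in any dimension and with arbitrary maps $a_i$:

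- *Bilinear models*, such as SimplE, have $X_i(e_i)=\{z:\|z\|\le1,\ \langle z,a_i(e_i)\rangle>\kappa\}$ for a margin $\kappa\ge0$. When $\kappa=0$, the norm bound has no effect on acceptance.
- *Translational models*, such as Euclidean TransE, have $X_i(e_i)=\{z:\|z-a_i(e_i)\|<R_i\}$.

**Theorem 3 (Reification).** *For either family, the set of accepted tuples is represented by a reduced model of depth at most $9k$, whatever the embedding dimension.*

The r-SimplE baseline of Fatemi et al. [2020] uses a different rule, which fits $z$ to $k-1$ facts and then scores the last one. Theorem 3 makes no claim about that rule.

### 5.2 Evaluation Metrics

Besides accuracy, we use the filtered mean reciprocal rank (MRR). Draw a true tuple from $\mu_+$ and a uniformly random position. Rank the tuple against all false tuples obtained by changing that position, and take the expected reciprocal of the rank. Ties are broken by a fixed or uniformly random order of the entities. The direct model for (2) has accuracy 1 and MRR 1.

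## 6 Results

### 6.1 Knowledge Hypergraph Completion Results

The following bounds hold for every setting of the parameters, so no amount of training avoids them.

**Corollary 1.** *On $W_N$:*

1. *A reduced model of depth $D$ has MRR at most $C3^DN^{-c/D^{k-2}}$.*
2. *Every star-to-clique baseline has accuracy at most $1/2+CN^{-c}$ and MRR at most $CN^{-c}$. Every reification baseline has accuracy at most $1/2+CN^{-c}$.*
3. *A reduced model of depth $D$ with $B$-bit integer features, $B\ge2$, has advantage at most $(CB)^DN^{-c}$.*
4. *If each subtuple $e_{-i}$ receives one of $L$ labels, then any function of the $k$ labels has advantage at most $CL^kN^{-c}$.*

The direct model uses $O(\log N)$ bits per coordinate. By part 3, a reduced model with that precision needs depth $\Omega(\log N/\log\log N)$ to reach accuracy $2/3$. This is within a factor $O(\log\log N)$ of the depth that suffices for an arbitrary world.

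### 6.2 Communication Complexity Results

In the number-on-forehead model, player $i$ sees $e_{-i}$, and each entity is an $n$-bit string. The unbounded-error cost $\mathrm{UPP}$ is the least communication of a private-coin protocol that succeeds with probability above $1/2$ on every input. The weakly unbounded-error cost $\mathrm{PP}$ also charges $\log_2(1/\beta)$ for success probability $1/2+\beta$. Both are always $O(n)$.

**Corollary 2.** *For every fixed $k\ge3$, membership in $W_N$ with $N=2^n$ has*

$$\mathrm{UPP}\le\log_2(k+1)+O(1),\qquad \mathrm{PP}=\Omega(n).$$

*Its bounded-error randomized cost is also $\Omega(n)$. In contrast, every world represented in dimension at most $k$ by $O(n)$-bit integers has bounded-error randomized cost $O(\log n)$.*

### 6.3 Different Arities

Suppose that a relation has arity $\alpha$ and that features may involve only $\ell$ positions, where $2\le\ell<\alpha$. Take $W_N$ with $k=\ell+1$, and append $\alpha-k$ positions whose embeddings are all ones. Once the entities in these positions are fixed, every $\ell$-ary function is a feature of the first $k$ positions. Thus dimension $\ell+2$ defeats $\ell$-ary features at every higher arity. In particular, dimension 4 always defeats star-to-clique.

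## 7 Conclusions

Multilinear models of arity $k$ can always be reduced to lower arity in dimension at most $k$, and cannot in general in dimension $k+1$. The hard tuples lie near the decision boundary, and the result does not predict the size of the gap on any given benchmark. Some restriction on the decoder is also unavoidable, since a decoder that may multiply features can compute the direct score.

Two questions remain. Is depth $\Omega(\log N)$ necessary with unrestricted real features? And if the positions are assigned evenly to the $d$ coordinates, the division in (1) reduces a positive model to arity $k-\lfloor k/d\rfloor$. Is this optimal for all $3\le d\le k$?

## Supplementary Material

### Dataset Creation

**Lemma 1.** *For $C_0$ large enough and all large $M$, the conditioning event in step 3 has probability $p_\pm\ge c$. Moreover, $\mu_+$ is supported on $W_N$ and $\mu_-$ on its complement.*

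*Proof.* The polynomial $j\mapsto\prod_{l=1}^{k-1}(1+jt_l)$ has degree less than $k$, so

$$\sum_{j=0}^k(-1)^j\binom kj\prod_{l=1}^{k-1}(1+jt_l)=0.$$

Equivalently, $\sum_{j=1}^kr_j\exp(s_j)=1$.

Each $s_j$ lies in $[0,1-1/k]$, so $s^\pm=s\pm\delta_0\mathbf 1$ lies in $I$ once $\delta_0\le1/k$. Suppose that all $x_i$ lie in $I$. The real vector $\sum_ix_i-s^\pm$ belongs to $(2k\mathbb Z)^k$ and has sup norm at most $k+1<2k$, so it is zero. Therefore

$$M^{-k}\phi\big(q(x_1),\dots,q(x_k)\big)=\sum_{j=1}^kr_j\exp(s_j^\pm)-1+O(1/M)=\exp(\pm\delta_0)-1+O(1/M).$$

The implied constant does not depend on $C_0$. For large $C_0$, the score thus has the required sign.

With probability at least $c$, each of $x_1,\dots,x_{k-1}$ is within $1/(2k)$ of $s^\pm/k$ in sup norm. In that case $x_k$ is within $1/2$ of $s^\pm/k$, and all $k$ points lie in $I$. ∎

### Averages Along the Curve

Integrals and $L^2$ norms on $G^m$ use Haar probability measure unless another measure is named. Let $\nu$ be the law of $\gamma(t)$ for $t$ uniform on $[0,k^{-2}]$. Write $\sigma+h$ for the translate of a measure $\sigma$ by $h$.

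Fix $0<\delta\le1$ and $h$ with $\|h\|_\infty\le\delta$. Define

$$\eta=(\nu+h)-\nu,\qquad \bar\nu=\tfrac12\big((\nu+h)+\nu\big),\qquad T_\sigma f(b)=\int f(b+w)\,d\sigma(w).$$

Note that $|\eta|\le2\bar\nu$.

**Lemma 2.** *For nonzero $\xi\in\mathbb Z^k$, we have $|\hat\nu(\xi)|\le C\|\xi\|^{-1/k}$. Consequently, $\|T_\eta f\|_2\le C\delta^{1/k}\|f\|_2$.*

*Proof.* We use van der Corput's lemma [Stein, 1993, Ch. VIII, Prop. 2]. It states that if $|g^{(p)}|\ge\lambda$ on an interval, and either $p\ge2$ or $g'$ is monotone, then the integral of $\exp(\mathrm ig)$ over that interval has modulus $O_p(\lambda^{-1/p})$.

Here $g(t)=\pi\,\xi\cdot\gamma(t)/k$. We have $\gamma_j^{(p)}(t)=(-1)^{p-1}(p-1)!\,y_j^p$, where the numbers $y_j=j/(1+jt)$ are distinct and nonzero. By the Vandermonde determinant, $\gamma'(t),\dots,\gamma^{(k)}(t)$ are linearly independent. Compactness gives $\max_{1\le p\le k}|g^{(p)}(t)|\ge c\|\xi\|$ for all $t\in[0,k^{-2}]$.

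These derivatives are $C\|\xi\|$-Lipschitz. Hence $[0,k^{-2}]$ splits into $O(1)$ intervals, on each of which one of them has modulus at least $c\|\xi\|/2$. Since $g''$ is rational of bounded degree, $O(1)$ further cuts make $g'$ monotone. The first claim follows.

Finally, $|\hat\eta(\xi)|\le C\|\xi\|^{-1/k}\min(1,\delta\|\xi\|)\le C\delta^{1/k}$ and $\hat\eta(0)=0$. Parseval's identity gives the second claim. ∎

We also need this estimate when the set being averaged is chosen after the base point $b$. Inequalities between vectors are coordinatewise. Put $\Lambda(\delta)=C_1\log(2/\delta)\geq 1$, with $C_1$ a sufficiently large constant.

**Lemma 3.** *Let $H:G\to\mathbb R^D$ be Borel with finitely many values, and let*

$$\Delta^*(b)=\max_{\theta\in\mathbb R^D}\big|\eta\{w:H(b+w)\ge\theta\}\big|.$$

*Then $\|\Delta^*\|_2\le\Lambda(\delta)^D\delta^{1/k}$.*

*Proof.* Haar measure has no atoms. So for each $j$ there is a uniformly distributed $V_j:G\to[0,1)$ that sends the level sets of $H_j$, in increasing order, to consecutive intervals. Up to null sets, each set $\{H_j\ge\theta_j\}$ has the form $\{V_j\ge v_j\}$. Null sets can be ignored, since their indicators are annihilated almost everywhere by $T_{\bar\nu}$.

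Let $n=\lceil(k+2)\log_2(1/\delta)\rceil$. An interval $[v,1)$ is a disjoint union of dyadic intervals with distinct lengths in $\{1,\frac12,\dots,2^{-n}\}$, together with a remainder inside one dyadic interval of length $2^{-n}$.

A *box* is a set $\{V_1\in J_1,\dots,V_D\in J_D\}$ with each $J_j$ dyadic of length at least $2^{-n}$. Its *shape* is its list of lengths. A *$j$-slab* is a set $\{V_j\in J\}$ with $J$ dyadic of length $2^{-n}$. Each set $\{H\ge\theta\}$ is a disjoint union of at most one box of each shape and a remainder covered by one $j$-slab for each $j$. Hence, almost everywhere,

$$\Delta^*\le\sum_{\text{shapes}}\Big(\sum_{B\text{ of that shape}}|T_\eta1_B|^2\Big)^{1/2}+2\sum_{j=1}^D\Big(\sum_{j\text{-slabs }S}|T_{\bar\nu}1_S|^2\Big)^{1/2}.$$

The boxes of one shape partition $G$. By Lemma 2, each of the $(n+1)^D$ terms of the first sum has $L^2$ norm at most $C\delta^{1/k}$.

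A slab $S$ has measure $\beta=2^{-n}\le\delta^{k+2}$, so its Fourier coefficients have modulus at most $\beta$. Splitting the frequencies at $\|\xi\|=1/\delta$ gives

$$\|T_{\bar\nu}1_S\|_2^2\le C\delta^{-k}\beta^2+C\delta^{2/k}\beta\le C\delta^{2/k}\beta.$$

There are $1/\beta$ slabs for each $j$. Thus $\|\Delta^*\|_2\le C\big((n+1)^D+2D\big)\delta^{1/k}\le\Lambda(\delta)^D\delta^{1/k}$. ∎

### Eliminating a Position

For a probability measure $\sigma$ on $G$, let $\mathbb E_\sigma$ denote expectation over $x\in G^m$ whose sum has law $\sigma$ and which is uniform given its sum. Write $x\oplus w$ for $x$ with $w$ added to its last entry. We use four immediate facts.

- Each $x_{-i}$ is uniform and independent of the sum.
- For $m\ge2$ and given $x_m=b$, the other entries have the corresponding distribution on $G^{m-1}$, with $\sigma$ translated by $-b$.
- If $w\sim\sigma'$ is independent of $x$, then $x\oplus w$ has the distribution corresponding to $\sigma*\sigma'$.
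- If $\sigma$ has density at most $K$, then so does $x$.

Let $\sigma_m$ be the convolution of $m-1$ copies of $\nu$, with $\sigma_1$ the point mass at zero. For a translation-invariant class $\mathcal F$ of bounded Borel functions on $G^m$, define

$$\omega(\mathcal F,\delta)=\sup\big\{|\mathbb E_{\sigma_m+h}F-\mathbb E_{\sigma_m}F|:F\in\mathcal F,\ \|h\|_\infty\le\delta\big\}.$$

By translation invariance, this bounds the difference between any two translates of $\sigma_m$ at distance at most $\delta$. For $m\ge2$, the third fact gives

$$\mathbb E_{\sigma_m+h}F-\mathbb E_{\sigma_m}F=\mathbb E_{\sigma_{m-1}}\int F(x\oplus w)\,d\eta(w). \tag{3}$$

**Lemma 4.** *Let $m\geq2$, and let $\mathcal F$ be a translation-invariant class on $G^{m-1}$. Suppose that $Q:G^m\to[0,\infty)$ is a signed mixture, of total variation at most 4, of functions that belong to $\mathcal F$ whenever $x_m$ is fixed. Then, for $0<\rho\le1$,*

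$$\mathbb E_{\sigma_{m-1}}Q\le4\,\omega(\mathcal F,\rho)+C\rho^{-k}\int Q.$$

*Proof.* Conditioning on $x_m$ shows that $\mathbb E_{\sigma_{m-1}}Q\le\mathbb E_{\sigma_{m-1}+v}Q+4\omega(\mathcal F,\rho)$ whenever $\|v\|_\infty\le\rho$. Average over uniform $v\in[-\rho,\rho]^k$. The averaged measure has density at most $(k/\rho)^k$, and $Q$ is nonnegative. ∎

Let $\mathcal P_m$ be the class of products $\prod_{i=1}^mg_i(x_{-i})$, where the $g_i$ are complex Borel functions of modulus at most 1.

**Lemma 5.** *For $1\le m\le k$, we have $\omega(\mathcal P_m,\delta)\le C\delta^{(2k^2)^{1-m}}$.*

*Proof.* The class $\mathcal P_1$ consists of constants, which settles $m=1$. For $m\ge2$, write $F=g_mH$ with $H=\prod_{i<m}g_i$, and put

$$Q(x)=\Big|\int H(x\oplus w)\,d\eta(w)\Big|^2.$$

The factor $g_m$ is unchanged by $\oplus$. By Cauchy–Schwarz, the squared modulus of (3) is at most $\mathbb E_{\sigma_{m-1}}Q$.

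Expanding the square writes $Q$ as the integral of $H(x\oplus w)\overline{H(x\oplus w')}$ against $\eta\otimes\eta$. This integrand lies in $\mathcal P_{m-1}$ when $x_m$ is fixed. Lemma 2, applied in $x_m$, gives $\int Q\le C\delta^{2/k}$. Lemma 4 with $\rho=\delta^{1/k^2}$ now gives

$$\omega(\mathcal P_m,\delta)^2\le4\,\omega(\mathcal P_{m-1},\delta^{1/k^2})+C\delta^{1/k},$$

and the claim follows by induction. ∎

A *$D$-cell* in $G^m$ is a set defined by $D$ inequalities

$$\sum_{i=1}^mf_{ji}(x_{-i})\ge0,\qquad j=1,\dots,D,$$

where each $f_{ji}$ is a real Borel function with finitely many values. There is no bound on the number or size of these values. Let $\omega_m(D,\delta)$ be the value of $\omega$ for the indicators of $D$-cells.

**Lemma 6.** *For $3\le m\le k$, we have $\omega_m(D,\delta)\le CD^3\delta^{c/D^{m-2}}$.*

*Proof.* Take a $D$-cell in $G^m$, where $m\geq2$, and define

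$$H_j(x)=\sum_{i<m}f_{ji}(x_{-i}),\qquad \Delta(x,\theta)=\eta\{w:H(x\oplus w)\ge\theta\},\qquad \Delta^*(x)=\max_\theta|\Delta(x,\theta)|.$$

The thresholds $\theta_j=-f_{jm}(x_{-m})$ are unchanged by $\oplus$. Hence (3) has modulus at most $\mathbb E_{\sigma_{m-1}}\Delta^*$.

If $m=2$, then $H$ depends only on $x_2$, which is uniform. Lemma 3 gives

$$\omega_2(D,\delta)\le\Lambda(\delta)^D\delta^{1/k}. \tag{4}$$

Now let $m\ge3$.

*Step 1: sampling the thresholds.* Draw $w_1,\dots,w_D$ independently from $\bar\nu$. Put $\Theta_j=H_j(x\oplus w_j)$ and

$$Q(x)=\mathbb E_{w_1,\dots,w_D}\,\Delta(x,\Theta)^2.$$

We claim that

$$\frac{\Delta^*(x)^{D+2}}{4(4D)^D}\le Q(x)\le\Delta^*(x)^2. \tag{5}$$

The upper bound is clear. For the lower bound, fix $x$ and suppose that $\varepsilon=\Delta^*(x)>0$ is attained at $\theta$. Let $\beta=\varepsilon/(4D)$, and let $Y_j=H_j(x\oplus w)$ with $w\sim\bar\nu$.

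Since $|\eta|\le2\bar\nu$, we have $\Pr[Y_j\ge\theta_j]\ge\varepsilon/2\ge\beta$. So there is a least $z_j$ with $\Pr[\theta_j\le Y_j\le z_j]\ge\beta$, and it satisfies $\Pr[\theta_j\le Y_j<z_j]<\beta$.

With probability at least $\beta^D$, every $\Theta_j$ lies in $[\theta_j,z_j]$. In that case the events $\{Y\ge\theta\}$ and $\{Y\ge\Theta\}$ differ by a set of $\bar\nu$-measure at most $D\beta$. Hence $|\Delta(x,\Theta)|\ge\varepsilon-2D\beta=\varepsilon/2$, which proves (5).

*Step 2: passing to $m-1$ positions.* Expanding the square writes $Q$ as a signed mixture, with respect to $\eta\otimes\eta\otimes\bar\nu^{\otimes D}$, of the indicators of the sets

$$\big\{x:\ H_j(x\oplus w)\ge H_j(x\oplus w_j)\ \text{ and }\ H_j(x\oplus w')\ge H_j(x\oplus w_j)\ \text{ for all }j\big\}.$$

Each summand of $H_j$ ignores one of the first $m-1$ positions. So when $x_m$ is fixed, these sets are $2D$-cells in $G^{m-1}$.

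By (5) and Lemma 3 applied in $x_m$, we have $\int Q\le\Lambda(\delta)^{2D}\delta^{2/k}$. Apply Lemma 4 with $\rho=\delta^{1/k^2}$. Together with (5) and Jensen's inequality, it gives

$$\omega_m(D,\delta)^{D+2}\le4(4D)^D\Big(4\,\omega_{m-1}(2D,\rho)+C\Lambda(\delta)^{2D}\delta^{1/k}\Big).$$

*Step 3: solving the recurrence.* Taking roots and using $D+2\le3D$,

$$\omega_m(D,\delta)\le CD\Big(\omega_{m-1}(2D,\rho)^{1/(D+2)}+\Lambda(\delta)^2\delta^{1/(3kD)}\Big). \tag{6}$$

For $0<a\le1$, we have $\Lambda(\delta)^2\delta^a\le Ca^{-2}\delta^{a/2}$. So the second term in parentheses is at most $CD^2\delta^{c/D}$.

For $m=3$, (4) bounds the first term by $\Lambda(\delta)^2\delta^{1/(3k^3D)}\le CD^2\delta^{c/D}$. For $m\ge4$, induction bounds it by $C\delta^{c/D^{m-2}}$, because $(C(2D)^3)^{1/(D+2)}$ is bounded. Substituting in (6) completes the proof. ∎

### Theorems

**Proof of Theorem 1(a).** Pad the model to dimension $k$, using zeros in $\mathbf r$ and ones in the entity embeddings. The finitely many scores are nonzero, so we may replace every zero value of $u_{ii}$ by a small positive number without changing any sign.

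Let $A$ be the additive score in (1). Both $u_{11}(e_1)$ and $\prod_{i\ge2}u_{ii}(e_i)$ are features. Test their signs, and output $A$ if the signs agree and $-A$ otherwise. The output has the sign of $\phi$. For positive embeddings, no test is needed. ∎

If the original coordinates are $B$-bit integers, the small positive number can be $2^{-CB}$. The terms of $A$ then have modulus at most $2^{O(B)}$, and $|A|\ge2^{-O(B)}$. Scaling and rounding makes them $O(B)$-bit integers while preserving the sign of $A$.

**Proof of Theorem 1(b).** The set $\{\psi>0\}$ is a disjoint union of at most $2^{D-1}$ sets, one for each leaf. Each is defined by at most $D$ inequalities on additive scores. Since $\mathcal E$ is finite, strict inequalities can be made weak by subtracting a small constant.

Extend $q$ by a constant outside $I$. Pull each of these sets back to $G^k$ and intersect it with $I^k$. The result is a $(D+1)$-cell, because $I^k$ is defined by the single inequality $\sum_i(1_I(x_i)-1)\ge0$.

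Before conditioning, the two experiments of Section 4 correspond to $\sigma_k\pm\delta_0\mathbf 1$. Writing $\omega=\omega_k(D+1,2\delta_0)$, we obtain

$$|p_+\mu_+(\psi>0)-p_-\mu_-(\psi>0)|\le2^{D-1}\omega,\qquad |p_+-p_-|\le\omega.$$

Since $p_+\ge c$, it follows that $\operatorname{adv}(\psi)\le C2^D\omega$. Lemma 6 and $\delta_0=4C_0N^{-1/k}$ give the stated bound. Advantage at least $1/3$ then forces $D^{k-1}\ge c\log N$. ∎

**Proof of Theorem 2.** The pullback of $\prod_ig_i$, multiplied by $1_{I^k}$, lies in $\mathcal P_k$. So does $1_{I^k}$. Apply Lemma 5 to both with $\delta=2\delta_0$, and normalize as in the preceding proof. ∎

**Proof of Theorem 3.** Abbreviate $a_i=a_i(e_i)$. Define a symmetric matrix $\Gamma$ in the two cases by

$$\Gamma_{ij}=\langle a_i,a_j\rangle-\kappa^2\qquad\text{and}\qquad\Gamma_{ij}=R_i^2+R_j^2-\|a_i-a_j\|^2.$$

With $\lambda$ ranging over the probability simplex, the minimax theorem gives

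$$\max_{\|z\|\le1}\min_i\langle z,a_i\rangle=\min_\lambda\Big\|\sum_i\lambda_ia_i\Big\|$$

in the bilinear case, and

$$\min_z\max_i\big(\|z-a_i\|^2-R_i^2\big)=-\tfrac12\min_\lambda\lambda^\top\Gamma\lambda$$

in the translational case. Either way, the tuple is accepted exactly when $\Gamma$ is *strictly copositive*, meaning that $\lambda^\top\Gamma\lambda>0$ for all nonzero $\lambda\ge0$.

The entry $\Gamma_{ij}$ depends only on $e_i$ and $e_j$. A condition imposed on all $k$ principal submatrices of order $k-1$ therefore costs one additive test. We decide strict copositivity in four stages.

*Stage 1.* Reject unless all these submatrices are strictly copositive.

*Stage 2.* Accept if one of them is not positive definite. To justify this, take $y\ne0$ with $y_i=0$ and $y^\top\Gamma y\le0$. Suppose that some nonzero $\lambda\ge0$ had $\lambda^\top\Gamma\lambda\le0$. By Stage 1, $\lambda$ is strictly positive and $y$ has entries of both signs. Choose the sign of $y$ so that $y^\top\Gamma\lambda\le0$. The quadratic form is then nonpositive on the ray $\lambda+ty$, $t\ge0$. This ray meets the boundary of the nonnegative orthant at a point whose $i$th entry is positive, contradicting Stage 1.

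*Stage 3.* All proper principal submatrices are now positive definite. Accept if $\det\Gamma>0$, since $\Gamma$ is then positive definite.

To test this, let $i,j,l$ be distinct. Take the Schur complement of $\Gamma$ onto $\{i,j,l\}$ and scale it to have unit diagonal. Its $(i,j)$ entry $v_{ij}^l$ lies in $(-1,1)$ and depends only on the submatrix that omits $l$. It is therefore a feature, once we define it to be zero whenever that submatrix is not positive definite.

Let $\alpha_1,\alpha_2,\alpha_3\in(0,\pi)$ be the arccosines of $v_{23}^1,v_{13}^2,v_{12}^3$, and let $s$ be half their sum. The scaled complement onto $\{1,2,3\}$ has determinant

$$4\sin s\,\sin(s-\alpha_1)\sin(s-\alpha_2)\sin(s-\alpha_3),$$

which has the sign of $\det\Gamma$. The four factors have the signs of the additive scores $\pi-s$, $s-\alpha_1$, $s-\alpha_2$ and $s-\alpha_3$. Eight tests determine these signs, including zeros.

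*Stage 4.* Now $\det\Gamma\le0$, so some $\lambda\ne0$ has $\lambda^\top\Gamma\lambda\le0$. By Stage 2, no such $\lambda$ has a zero entry. Minimizing over the entries outside $\{1,j\}$ shows that the Schur complement onto $\{1,j\}$ has a nonpositive quadratic form at $(\lambda_1,\lambda_j)$. Its diagonal is positive, so $\lambda_1\lambda_j$ has the sign opposite to its off-diagonal entry. For any third index $l$, that entry has the sign of

$$v_{1j}^l-v_{1l}^j\,v_{jl}^1 .$$

We therefore reject exactly when this number is negative for every $j=2,\dots,k$. For each $j$, six tests determine the signs of the three features. If these do not settle the matter, one test on $\pm\big(\log|v_{1j}^l|-\log|v_{1l}^j|-\log|v_{jl}^1|\big)$ does, where we set $\log0=0$.

The tree makes at most $2+8+7(k-1)$ tests and outputs $\pm1$, so its depth is at most $9k$. ∎

**Proof of Corollary 1.**

*Part 1.* Fix a position $i$ and a tie-breaking order. Adding a sufficiently small function of $e_i$ to every leaf implements that order, so we may assume that there are no ties.

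Let $K=\lceil\sqrt M\rceil$. Let $\theta(e_{-i})$ be the $K$th largest score among the false completions of $e_{-i}$. If there are fewer than $K$ of them, take $\theta(e_{-i})$ below all scores. A true tuple has rank at most $K$ exactly when it lies in $S=\{\psi-\theta>0\}$. The score $\psi-\theta$ is again a reduced model of depth $D$.

The set $S$ contains fewer than $K$ false completions of each $e_{-i}$. In the unconditioned experiment for $\mu_-$, fix $x_{-i}$ and $t_2,\dots,t_{k-1}$. The first coordinate of $x_i$ is then a translate of $\log(1+t_1)$, so it has bounded density. The points of $I$ that round to a given entity have first coordinate in an interval of length $O(1/M)$. Since $p_-\ge c$, we get $\mu_-(S)\le CK/M$.

The expected reciprocal rank is therefore at most

$$\frac1K+\mu_+(S)\le\frac1K+\frac{CK}M+\operatorname{adv}(\psi-\theta).$$

Apply Theorem 1(b), and average over positions and orders.

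*Part 2.* These baselines have depth bounded in terms of $k$, by Section 5.1 and Theorem 3. Apply Theorem 1(b) and part 1.

*Part 3.* Each additive score $A$ is an integer of modulus at most $k2^B$, so it is determined by its residue modulo $P=2k2^B+1$. By the geometric series bound, the Fourier coefficients of an interval in $\mathbb Z/P\mathbb Z$ have total modulus $O(\log P)=O(B)$. Each function $\exp(2\pi\mathrm i\,aA/P)$ is a product of features of modulus 1. Multiplying along paths and summing over leaves writes $1_{\{\psi>0\}}$ as a combination of such products, with total weight at most $(CB)^D$. Apply Theorem 2.

*Part 4.* Each of the at most $L^k$ label patterns has an indicator that is a product of $\{0,1\}$-valued features. Apply Theorem 2. ∎

**Proof of Corollary 2.** Take $M$ to be a power of two. Other input lengths follow by padding.

The score for (2) is an inner product in $\mathbb R^{k+1}$ between a vector determined by $e_1$, which player 2 sees, and a vector determined by $e_{-1}$, which player 1 sees. The sign of a nonzero inner product in $\mathbb R^d$ has two-party unbounded-error cost at most $\log_2d+O(1)$ [Paturi and Simon, 1986]. This gives the upper bound.

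Now suppose that a protocol of cost $t$ succeeds with probability $1/2+\beta$ on every input. Some fixing of its coins has advantage at least $2\beta$. The resulting protocol has $O(2^t)$ transcripts, and the indicator of each is a product of $\{0,1\}$-valued features. Theorem 2 gives $\beta\le C2^tN^{-c}$. Hence $t+\log_2(1/\beta)=\Omega(n)$, which proves both lower bounds.

In dimension at most $k$, use the proof of Theorem 1(a) and the remark following it. The players announce two signs and must then find the sign of a sum of $k$ integers of $O(n)$ bits, each known to one player. For fixed $k$, this has public-coin bounded-error cost $O(\log n)$ [Viola, 2015]. ∎
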